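\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\bp{\mathbf{p}}
\def\bq{\mathbf{q}}
\def\br{\mathbf{r}}
\def\bm{\mathbf{m}}
\def\bu{\mathbf{u}}
\def\bd{\mathbf{d}}
\def\N{\mathbb{N}}
\def\into{\hookrightarrow}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The invariance index of a take-away game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A take-away game is $t$-invariant if its positions can be split into $t$ classes, each of which follows a fixed ruleset. We call the least such $t$ the invariance index of the game. We show that this index is computable, for any number of piles, when the rules are definable in a decidable arithmetic such as that of Presburger or B\"uchi. We then compare it, for arbitrary games, with the largest number of positions whose rules pairwise contradict each other. Over one or two piles, the two numbers are equal. Over three piles they may differ, but the first is bounded by a function of the second. Over four or more piles, no such function exists.
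\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $n\ge 1$. Positions and moves of a take-away game over $n$ piles are elements of $\N^n$, and playing the move $\bm$ from the position $\bp$ leads to $\bp-\bm$. Tuples are compared coordinatewise, and $\bp\wedge\bq$ is the coordinatewise minimum of $\bp$ and $\bq$. As in \cite{DPR}, a {\em game} is a map $G$ assigning to each position $\bp$ a set $G(\bp)$ of non-zero moves $\bm\le\bp$. Invariant games were introduced by Duch\^ene and Rigo \cite{DucRig}. The following generalization is due to Fraenkel and Larsson \cite{FraLar}; we use the formulation of \cite{DPR}.

\begin{definition}
A set $S$ of positions {\em follows the ruleset} $I\subseteq\N^n$ if
$$G(\bp)=\{\bm\in I\mid \bm\le\bp\}\quad\text{for all }\bp\in S.$$
The game $G$ is {\em $t$-invariant} if $\N^n$ has a partition into $t$ sets, each following some ruleset. We call the least such $t$ the {\em invariance index} $\iota(G)$. If there is none, we put $\iota(G)=\infty$.
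\end{definition}

\begin{example}\label{exa:greedy}
Nim and Wythoff's game have index $1$. In Greedy Nim \cite{AlbNow}, a player takes any positive number of tokens from one of the largest piles. If we sort the positions according to which piles are largest, we see that the index is at most $2^n-1$.
\end{example}

Earlier work on invariance starts from a set and asks for a game having this set as its $\mathcal{P}$-positions. See \cite{Lar,CaDR,FraLar} for sets given by Beatty sequences. Duch\^ene, Parreau and Rigo \cite{DPR} proved that a $2$-invariant game exists for every set containing $\mathbf{0}$. They also proved that the existence of a $1$-invariant one is decidable for sets definable in $\langle\N,+,V_U\rangle$, where $U$ is a Pisot numeration system. The same logical framework has since given many automatic proofs about games \cite{MRRW}.

For sets, the hierarchy of $t$-invariance thus stops at its second level. For games it does not, and we ask the following question. {\em Given the rules of a game, can one compute its invariance index, and what forces this index to be large?} We are not aware of any previous work on it. The method of \cite{DPR} does not apply directly, because the definition quantifies over partitions of $\N^n$. We shall see that $\iota(G)$ is the chromatic number of an infinite definable graph, and such colouring problems tend to be undecidable. For instance, one cannot decide whether a graph given by a finite automaton has a $2$-colouring with regular colour classes \cite{BFM}. Nevertheless, we have the following result.

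\begin{theorem}\label{the:dec}
Let $\mathfrak{m}$ be a structure over $\N$ in which the order is definable and whose first-order theory is decidable. There is an algorithm which, given $n$ and a formula of $\mathfrak{m}$ defining the relation $\bm\in G(\bp)$ of a game over $n$ piles, decides whether $\iota(G)$ is finite. If it is, the algorithm computes $\iota(G)$, together with formulae defining an optimal partition and its rulesets.
\end{theorem}

This applies to Presburger arithmetic $\langle\N,+\rangle$ and to the structures $\langle\N,+,V_U\rangle$ mentioned above \cite{BH}. For the second half of the question, there is an obvious obstruction.

\begin{definition}
Two positions $\bp$ and $\bq$ {\em conflict} if some $\bm\le\bp\wedge\bq$ belongs to exactly one of $G(\bp)$ and $G(\bq)$. We let $\omega(G)$ be the supremum of the sizes of the sets of pairwise conflicting positions.
\end{definition}

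Conflicting positions cannot follow the same ruleset, so $\omega(G)\le\iota(G)$. To what extent the converse holds depends on the number of piles. No definability assumption is made in the next statement.

\begin{theorem}\label{the:piles}
For every game $G$, the index $\iota(G)$ is finite if and only if $\omega(G)$ is finite. For games of finite index over $n$ piles, the following holds.
\begin{enumerate}
\item If $n\le 2$ or $\omega(G)\le 2$, then $\iota(G)=\omega(G)$.
\item For all $n\ge 3$ and $t\ge 3$, there is a game with $\omega(G)=t$ and $\iota(G)=t+1$.
\item There is a function $f:\N\to\N$ such that $\iota(G)\le f(\omega(G))$ whenever $n=3$.
\item For all $n\ge 4$, there are games with $\omega(G)=3$ and arbitrarily large index.
\end{enumerate}
\end{theorem}

In particular, the criterion ``a game is $t$-invariant unless $t+1$ positions pairwise conflict'' is valid over $n$ piles exactly when $\min\{n,t\}\le 2$. The hardest part is (3). Its proof relies on recent theorems of Abrishami et al.~\cite{ABD} and of Davies \cite{Dav}, which reduce the problem to excluding one of the triangle-free graphs constructed by Burling \cite{Bur}. We exclude one by means of a Ramsey theorem for the arcs of these graphs. We do not make the function $f$ explicit.

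The paper has the following structure. In Section~\ref{sec:2}, we show that the conflicts of a game of finite index are summarized by a finite graph. Section~\ref{sec:3} turns this into the decision procedure. Section~\ref{sec:4} contains parts (1), (2) and (4) of Theorem~\ref{the:piles}, and Section~\ref{sec:5} contains part (3). In Section~\ref{sec:6}, we give polynomial-time tests for games described by automata, and we return to some existing games.

\section{Conflicting positions}\label{sec:2}

The {\em conflict graph} $\Gamma_G$ has vertex set $\N^n$, and its edges are the pairs of conflicting positions. We write $\chi(\Gamma)$ and $\omega(\Gamma)$ for the chromatic number and the clique number of a graph $\Gamma$, and $\Gamma[Q]$ for the subgraph induced by $Q$. Thus $\omega(G)=\omega(\Gamma_G)$.

\begin{lemma}\label{lem:chi}
A set $S$ of positions follows a ruleset if and only if it contains no conflicting pair. In that case it follows $\bigcup_{\bp\in S}G(\bp)$. In particular, $\iota(G)=\chi(\Gamma_G)$.
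\end{lemma}

\begin{proof}
The condition is clearly necessary. Assume that it holds. Let $\bp\in S$, and let $\bm\le\bp$ belong to $G(\bq)$ for some $\bq\in S$. Then $\bm\le\bp\wedge\bq$, hence $\bm\in G(\bp)$.
\end{proof}

\begin{definition}
A position $\bq$ is an {\em extension} of $\bp$, written $\bp\sqsubseteq\bq$, if $\bp\le\bq$ and the two positions do not conflict. A position is {\em settled} if any two of its extensions have a common extension. For a settled position $\br$, we let $D_\br$ be the set of positions having a common extension with $\br$.
\end{definition}

For $\bp\le\bq$, the relation $\bp\sqsubseteq\bq$ says that $G(\bp)=\{\bm\in G(\bq)\mid\bm\le\bp\}$. So $\sqsubseteq$ is a partial order, and
\begin{equation}\label{eq:mono}
\text{a position conflicting with $\bp$ conflicts with every extension of $\bp$.}
\end{equation}
Since no position conflicts with itself, two positions with a common extension do not conflict.

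Let $\br$ be settled, and let $\bp,\bp'\in D_\br$ have common extensions $\bu,\bu'$ with $\br$ respectively. Then $\bu$ and $\bu'$ have a common extension, and it lies in $D_\br$. Hence $D_\br$ is {\em directed}: any finitely many of its elements have a common extension in $D_\br$. In particular, $D_\br$ contains no conflicting pair.

The proof of the next proposition follows the classical decomposition of a poset without infinite antichains into finitely many directed sets; see, for instance, \cite{Fraisse}.

\begin{proposition}\label{pro:finite}
For every game $G$, the following are equivalent.
\begin{itemize}
\item[(i)] $\iota(G)$ is finite.
\item[(ii)] There is no infinite set of pairwise conflicting positions.
\item[(iii)] There is a finite set $R$ of settled positions such that $\N^n=\bigcup_{\br\in R}D_\br$.
\end{itemize}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:chi} gives (iii)$\Rightarrow$(i)$\Rightarrow$(ii). Assume (ii). By Dickson's lemma, every infinite subset of $\N^n$ contains an infinite chain for $\le$. Two elements of this chain do not conflict, and they are then comparable for $\sqsubseteq$. So $\sqsubseteq$ has no infinite antichain.

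We claim that every position $\bp_0$ has a settled extension. Otherwise we can choose, for $i=1,2,\ldots$, two extensions $\bp_i,\bq_i$ of $\bp_{i-1}$ with no common extension. For $i<j$ we have $\bp_i\sqsubseteq\bq_j$, so $\bq_i$ and $\bq_j$ have no common extension. The $\bq_i$ form an infinite antichain, a contradiction.

Let $R$ be a maximal set of settled positions no two of which have a common extension. It is an antichain, so it is finite. Given $\bp$, a settled extension of $\bp$ has a common extension with some $\br\in R$, by maximality. Hence $\bp\in D_\br$.
\end{proof}

This proves the first sentence of Theorem~\ref{the:piles}. For $R$ as in (iii), let $C_R$ be the graph on $R$ in which $\br$ and $\br'$ are adjacent if an element of $D_\br$ conflicts with an element of $D_{\br'}$. This graph has no loops.

\begin{proposition}\label{pro:core}
Let $G$ have finite index, and let $R$ be as in Proposition~\ref{pro:finite}. Then $\iota(G)=\chi(C_R)$. Moreover, there is a finite set $Q$ of positions such that $\iota(G)=\chi(\Gamma_G[Q])$ and any two distinct elements $\bp\le\bq$ of $Q$ conflict.
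\end{proposition}

\begin{proof}
Sending each position $\bp$ to some $\br\in R$ with $\bp\in D_\br$ gives a graph homomorphism $\Gamma_G\to C_R$. Conversely, choose a conflicting pair witnessing each edge of $C_R$. Send $\br$ to a common extension of the finitely many witnesses chosen in $D_\br$. By \eqref{eq:mono}, this is a homomorphism from $C_R$ to $\Gamma_G[Q']$, where $Q'$ is its image. Let $Q$ be the set of $\sqsubseteq$-maximal elements of $Q'$. Sending each element of $Q'$ to one of its extensions in $Q$ is again a homomorphism. Therefore
$$\chi(\Gamma_G)\le\chi(C_R)\le\chi(\Gamma_G[Q])\le\chi(\Gamma_G).$$
The last assertion holds because $Q$ is an antichain for $\sqsubseteq$.
\end{proof}

\section{Decision procedure}\label{sec:3}

Condition (iii) of Proposition~\ref{pro:finite} replaces the quantification over partitions by a first-order one.

\begin{proof}[Proof of Theorem~\ref{the:dec}]
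Let $\gamma(\bp,\bm)$ be the given formula. Consider the formulae
\begin{align*}
\mathrm{conf}(\bp,\bq)&\equiv(\exists\bm)\bigl(\bm\le\bp\ \wedge\ \bm\le\bq\ \wedge\ \neg(\gamma(\bp,\bm)\leftrightarrow\gamma(\bq,\bm))\bigr),\\
\mathrm{ext}(\bp,\bq)&\equiv\bp\le\bq\ \wedge\ \neg\,\mathrm{conf}(\bp,\bq),\\
\mathrm{com}(\bp,\bq)&\equiv(\exists\bu)\bigl(\mathrm{ext}(\bp,\bu)\wedge\mathrm{ext}(\bq,\bu)\bigr),\\
\mathrm{set}(\br)&\equiv(\forall\bp)(\forall\bq)\bigl((\mathrm{ext}(\br,\bp)\wedge\mathrm{ext}(\br,\bq))\to\mathrm{com}(\bp,\bq)\bigr),\\
\varphi(b)&\equiv(\forall\bp)(\exists\br)\bigl(\br\le(b,\ldots,b)\ \wedge\ \mathrm{set}(\br)\ \wedge\ \mathrm{com}(\bp,\br)\bigr).
\end{align*}
By Proposition~\ref{pro:finite}, the index is finite if and only if $\mathfrak{m}\models(\exists b)\varphi(b)$. This can be decided.

Assume that it holds. Each integer is definable from the order, so we can test $\varphi(0),\varphi(1),\ldots$ until a suitable $b$ is found. We then list the set $R$ of settled positions $\br\le(b,\ldots,b)$. Each set $D_\br$ is defined by $\mathrm{com}(\bp,\br)$, so we can decide which pairs are edges of $C_R$. We compute an optimal colouring of this finite graph. By Proposition~\ref{pro:core}, it uses $\iota(G)$ colours.

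Finally, order $R$ and give each position $\bp$ the colour of the first $\br$ with $\bp\in D_\br$. The colour classes $S_j$ have explicit defining formulae and contain no conflicting pair. By Lemma~\ref{lem:chi}, the class $S_j$ follows the ruleset defined by $(\exists\bp)(\bp\in S_j\wedge\gamma(\bp,\bm))$.
\end{proof}

\begin{remark}
The definition of $\iota(G)$ allows arbitrary partitions and rulesets. The proof shows that, for a definable game, nothing is gained by using non-definable ones.
\end{remark}

\section{A min--max theorem and its limits}\label{sec:4}

\begin{proof}[Proof of Theorem~\ref{the:piles}(1)]
Assume first that $n\le 2$, and let $Q$ be given by Proposition~\ref{pro:core}. If $n=1$, then $Q$ is a clique and we are done. Let $n=2$. For $\bp,\bq\in Q$, write $\bp\lhd\bq$ if $p_1<q_1$, $p_2>q_2$, and the two positions do not conflict. Two distinct non-conflicting elements of $Q$ are incomparable for $\le$, so they are related by $\lhd$.

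This relation is transitive. Indeed, let $\bp\lhd\bq\lhd\br$. Every $\bm\le\bp\wedge\br=(p_1,r_2)$ also satisfies $\bm\le\bq$, hence
$$\bm\in G(\bp)\iff\bm\in G(\bq)\iff\bm\in G(\br).$$
So $\lhd$ is a strict partial order. Its antichains are the cliques of $\Gamma_G[Q]$, and its chains contain no conflicting pair. By Dilworth's theorem \cite{Dil}, $Q$ is the union of at most $\omega(G)$ chains. Thus $\iota(G)\le\omega(G)$.

Now let $n$ be arbitrary. The case $\omega(G)=1$ follows from Lemma~\ref{lem:chi}, so let $\omega(G)=2$. By Proposition~\ref{pro:finite}, some set $D=D_\br$ contains infinitely many positions of the form $(k,\ldots,k)$. Let $S$ be the set of positions conflicting with no element of $D$. A large enough $(k,\ldots,k)\in D$ is a common extension of any two given elements of $S$, so these do not conflict. Suppose that two positions outside $S$ conflict. Each of them conflicts with an element of $D$. By \eqref{eq:mono} and since $D$ is directed, they conflict with the same element of $D$. This contradicts $\omega(G)=2$. Hence $S$ and its complement each follow a ruleset.
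\end{proof}

The negative parts of Theorem~\ref{the:piles} come from one construction.

\begin{lemma}\label{lem:real}
Let $\Gamma$ be a finite graph whose vertices are pairwise incomparable non-zero elements of $\N^n$. Assume that, for every edge $\bp\bq$, the tuple $\bp\wedge\bq$ is non-zero and the only vertices $\bu\ge\bp\wedge\bq$ are $\bp$ and $\bq$. Then, for every $j\ge 1$, there is a game $G$ over $n$ piles with
$$\iota(G)=\chi(\Gamma)+j\quad\text{and}\quad\omega(G)=\omega(\Gamma)+j.$$
\end{lemma}

\begin{proof}
Orient the edges arbitrarily. Let $N$ bound the coordinates of all vertices, and put $\bd_i=(N+i,\ldots,N+i)$. For a vertex $\bp$, let
$$G(\bp)=\{\bp\}\cup\{\bp\wedge\bq\mid\bp\to\bq\}.$$
Let $G(\bd_i)=\{\bd_i\}$ for $1\le i<j$. All other positions, including $\bd_j$, have no move.

If a move of a vertex $\bp$ lies below another vertex $\bq$, then $\bp\to\bq$ and this move is $\bp\wedge\bq$. Conversely, if $\bp\to\bq$, then $\bp\wedge\bq\notin G(\bq)$, since otherwise we would also have $\bq\to\bp$. So two vertices conflict if and only if they are adjacent in $\Gamma$.

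The positions $\bd_1,\ldots,\bd_j$ conflict with each other and with every vertex: in each case the smaller position allows taking all its tokens, and the larger one forbids this move. This gives both lower bounds. The upper bounds follow because positions without moves do not conflict with each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:piles}(2) and (4)]
Appending zero coordinates preserves the hypothesis of Lemma~\ref{lem:real}. So we only treat $n=3$ in (2) and $n=4$ in (4).

For (2), take the cycle with vertices
$$(2,2,0),\ (0,2,1),\ (0,1,2),\ (1,0,2),\ (2,0,1).$$
The minima of consecutive vertices are $(0,2,0)$, $(0,1,1)$, $(0,0,2)$, $(1,0,1)$ and $(2,0,0)$. Each lies below exactly two vertices. We apply the lemma with $j=t-2$.

For (4), we use a theorem of K\v{r}\'{\i}\v{z} and Ne\v{s}et\v{r}il \cite{KN}: Hasse diagrams of finite posets of dimension $2$ have unbounded chromatic number. See also \cite{TW} for a closely related result on four linear orders. Realize such a poset as a subset of $\{1,\ldots,N\}^2$, and replace each point $(x,y)$ with $(x,N+1-x,y,N+1-y)$. The new points are pairwise incomparable. The relation $\bu\ge\bp\wedge\bq$ now means that, in the plane, $\bu$ lies in the rectangle with corners $\bp$ and $\bq$. For an edge of the Hasse diagram, this rectangle contains no third point. A Hasse diagram has no triangle, so the lemma with $j=1$ gives the result.
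\end{proof}

These games have finitely many non-terminal positions, so they are definable in $\langle\N,+\rangle$.

\section{Games over three piles}\label{sec:5}

We first extract the property of conflict graphs that will be used.

\begin{definition}
A {\em representation} of a finite graph is a placement of its vertices in $\mathbb{R}^3$ such that each of the three coordinates is injective, no two vertices are comparable, and the following holds.
\begin{itemize}
\item[(J)] For every edge $pq$, the set $[p,q]$ of vertices $u\ge p\wedge q$ splits into two parts, one containing $p$ and the other $q$, such that any two vertices in different parts are adjacent.
\end{itemize}
We let $\mathcal{C}$ be the class of graphs having a representation.
\end{definition}

The class $\mathcal{C}$ is {\em hereditary}, that is, closed under taking induced subgraphs. The goal of this section is the following result.

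\begin{theorem}\label{the:C}
For every $k$ there is a constant $c_k$ such that every graph in $\mathcal{C}$ with clique number at most $k$ has chromatic number at most $c_k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{the:piles}(3), assuming Theorem~\ref{the:C}]
Let $k=\omega(G)$, and let $Q$ be given by Proposition~\ref{pro:core}. A chain of $(Q,\le)$ is a clique, so it has at most $k$ elements. Sorting the elements by height, we partition $Q$ into at most $k$ antichains. Let $V$ be one of them.

If $\bp,\bq\in V$ conflict because of a move $\bm\le\bp\wedge\bq$, split the elements $\bu\ge\bp\wedge\bq$ of $V$ according to whether $\bm\in G(\bu)$. This gives (J). Now break the ties in each coordinate, keeping all strict inequalities. The vertices remain incomparable, and the sets $[\bp,\bq]$ can only shrink. So $\Gamma_G[V]\in\mathcal{C}$, and $\iota(G)\le k\,c_k$.
\end{proof}

\subsection{Reduction to Burling graphs}

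A class of graphs has {\em asymptotic dimension} at most $d$ if there is a function $g$ with the following property. For every $\delta$, the vertices of every graph in the class can be partitioned into sets of diameter at most $g(\delta)$, and these sets can be given $d+1$ colours, so that distinct sets of the same colour are at distance greater than $\delta$. All distances are measured in the whole graph. A finite {\em string graph} is the intersection graph of a finite family of connected sets of vertices in a planar graph. Burling's sequence $(B_\ell)_{\ell\ge1}$ is recalled in Section~\ref{sub:ram}.

\begin{theorem}[{\cite[Theorem~1.2]{Dav}}]\label{the:dav}
The class of finite string graphs has asymptotic dimension at most $2$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~1.4]{ABD}}]\label{the:abd}
Let $k,\ell\ge 1$. In a hereditary class of finite asymptotic dimension, the graphs with clique number at most $k$ and no induced subgraph isomorphic to $B_\ell$ have bounded chromatic number.
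\end{theorem}

\begin{lemma}\label{lem:asdim}
The class $\mathcal{C}$ has asymptotic dimension at most $2$.
\end{lemma}

\begin{proof}
Fix a representation of $\Gamma\in\mathcal{C}$. We use the notation $[p,q]$ for all pairs of distinct vertices. Let $\Delta$ be the graph on the same vertices whose edges are the pairs with $[p,q]=\{p,q\}$. For an edge $pq$ of $\Delta$, every other vertex is smaller than both $p$ and $q$ in one of the three coordinate orders, and no two vertices are ordered alike by all three. By Schnyder's theorem \cite{Sch}, a graph with three such linear orders is planar.

Any two distinct vertices $p,q$ are joined by a path of $\Delta$ inside $[p,q]$. We check this by induction on the size of $[p,q]$. If $pq$ is not an edge of $\Delta$, let $u$ be a third element of $[p,q]$. Then $[p,u]\subseteq[p,q]$. In some coordinate, $q$ is smaller than $p$, and hence also smaller than $u$. So $q\notin[p,u]$. In the same way $[u,q]$ is a proper subset of $[p,q]$, and we concatenate two paths. Since $[p,u]\subseteq[p,q]$ for every $u\neq p$ in $[p,q]$, it follows that $[p,q]$ is connected in $\Delta$.

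Let $W_p$ be the union of $\{p\}$ and of the sets $[p,q]$, for $q$ adjacent to $p$ in $\Gamma$. This set is connected in $\Delta$. By (J), its elements are at distance at most $2$ from $p$ in $\Gamma$. Let $\Sigma$ be the string graph in which $p$ and $q$ are adjacent if $W_p\cap W_q\neq\emptyset$. The distances in the two graphs satisfy $d_\Sigma\le d_\Gamma\le 4\,d_\Sigma$. So the partitions given by Theorem~\ref{the:dav} for $\Sigma$ also work for $\Gamma$, with $4g$ in place of $g$.
\end{proof}

It remains to find a graph $B_\ell$ outside $\mathcal{C}$. Along an edge of a represented graph, the three coordinates can increase or decrease in six ways. A Ramsey argument will allow us to assume that only one of them occurs.

\subsection{A Ramsey property}\label{sub:ram}

A {\em pattern} is a finite digraph with a non-empty finite family of sets of vertices, called {\em probes} as in \cite{Paw}. Probes may be empty or repeated. A {\em copy} of $H$ in $K$ is a pattern isomorphic to $H$ obtained from $K$ by deleting vertices and probes; the remaining probes are intersected with the remaining set of vertices. We write $H\into K$ if there is such a copy. The pattern $E$ has no vertex and one probe. We use two operations.
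\begin{itemize}
\item The pattern $H^+$ is obtained from $H$ by adding, for each probe $T$, a vertex $v_T$ with an arc to every vertex of $T$. Its probes are the sets $T$ and the sets $\{v_T\}$.
\item The {\em product} $HK$ is the disjoint union of $H$ and of one copy $K_S$ of $K$ for each probe $S$ of $H$. Its probes are the sets $S\cup T$, where $T$ is a probe of $K_S$.
\end{itemize}
The product is associative with unit $E$. Both operations preserve $\into$. More precisely, a copy of $H$ in $K$, together with a copy of $H'$ in $K'_S$ for each retained probe $S$, gives a copy of $HH'$ in $KK'$. Note also that $H\into H^+$, $H\into HK$ and $K\into HK$. The power $H^m$ is a tree of copies of $H$, which we call its {\em blocks}.

Let $\mathcal{B}_0=\{E\}$, and let $\mathcal{B}_{i+1}$ consist of the finite, possibly empty, products of patterns $A^+$ with $A\in\mathcal{B}_i$. These classes are increasing. Their union $\mathcal{B}$ is the closure of $\{E\}$ under the two operations. Since $A_1^+\cdots A_m^+\into((A_1\cdots A_m)^+)^m$,
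\begin{equation}\label{eq:rank}
\text{every $H\in\mathcal{B}_{i+1}$ satisfies $H\into(A^+)^m$ for some $A\in\mathcal{B}_i$ and all large $m$.}
\end{equation}

Let $H_1=E$, let $H_2$ be a single vertex with one probe containing it, and let $H_{\ell+1}=H_\ell H_\ell^+$ for $\ell\ge2$. The graph $B_\ell$ is the underlying undirected graph of $H_\ell^+$. This is the definition of \cite[Section~2.1]{ABD}, whose marked vertices are the vertices added in passing from $H_\ell$ to $H_\ell^+$. For $\ell\ge 2$, both $H_\ell H_\ell$ and $H_\ell^+$ have copies in $H_{\ell+1}$. By induction, every member of $\mathcal{B}$ has a copy in some $H_\ell$, so its underlying graph is an induced subgraph of some $B_\ell$.

\begin{lemma}\label{lem:easy}
Let $H$ be a pattern.
\begin{enumerate}
\item If the probes of $H^r$ are coloured with $r$ colours, there is a copy of $H$ all of whose probes have the same colour.
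\item If the blocks of $H^{a+b}$ are coloured red and blue, there is a copy of $H^a$ made of red blocks or a copy of $H^b$ made of blue blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The case $r=1$ is trivial. Write $H^r=H\,H^{r-1}$. If each probe $S$ of the first factor extends to a probe $S\cup T$ of colour $r$, the first factor gives the copy. Otherwise one of the attached copies of $H^{r-1}$ misses the colour $r$, and we use induction.

(2) This is trivial if $a=0$ or $b=0$. Otherwise, say the first block is red. Apply induction to the attached copies of $H^{(a-1)+b}$. Either one of them contains a blue $H^b$, or each contains a red $H^{a-1}$. In the second case we get a red $H^a$.
\end{proof}

For undirected graphs without probes, the next lemma also follows from \cite[Theorem~1.7]{ABD}. We need it for patterns, and we give a direct proof.

\begin{lemma}\label{lem:vert}
For all $H\in\mathcal{B}$ and $r\ge1$, there is $K\in\mathcal{B}$ such that every colouring of the vertices of $K$ with $r$ colours is constant on some copy of $H$.
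\end{lemma}

\begin{proof}
Write $K\to(H,H')$ if every red and blue colouring of the vertices of $K$ has a red copy of $H$ or a blue copy of $H'$. It is enough to find such a $K\in\mathcal{B}$ for all $H\in\mathcal{B}_i$ and $H'\in\mathcal{B}_j$, since the case of $r$ colours follows by iteration. We use induction on $i+j$. If $i=0$ or $j=0$, take $K=E$.

Otherwise, by \eqref{eq:rank}, we have $H\into(A^+)^m$ and $H'\into(A'^+)^m$ with $A\in\mathcal{B}_{i-1}$ and $A'\in\mathcal{B}_{j-1}$. By induction there are $L_1\to(A,H')$ and $L_2\to(H,A')$. Put $L=L_1L_2$ and $K=(L^+)^{2m}$. Suppose that a colouring of $K$ has no red $H$ and no blue $H'$.

Consider a block $L^+$. Its factor $L_1$ contains a red $A$, and each of its copies of $L_2$ contains a blue $A'$. This gives a copy of $AA'$ in $L$. Look at the vertices $v_{S\cup T}$ of $L^+$ associated with the probes $S\cup T$ of this copy. If, for some $S$, all of them are blue, we get a blue copy of $A'^+$ in the block. Otherwise we choose a red one for each $S$, and we get a red copy of $A^+$ in the block.

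Colour each block according to this outcome. Lemma~\ref{lem:easy}(2) gives a red copy of $(A^+)^m$ or a blue copy of $(A'^+)^m$, a contradiction.
\end{proof}

An {\em incidence} of a pattern is a pair $(T,u)$ where $T$ is a probe and $u\in T$.

\begin{lemma}\label{lem:inc}
For all $H\in\mathcal{B}$ and $r\ge1$, there is $K\in\mathcal{B}$ such that every colouring of the incidences of $K$ with $r$ colours is constant on some copy of $H$.
\end{lemma}

\begin{proof}
Call a copy {\em good} if, in this copy, the colour of $(T,u)$ depends only on $u$. We first construct $K$ such that every colouring has a good copy of $H$, by induction on the construction of $H$. For $E$ there is nothing to prove. If $K$ works for $H$, then $K^+$ works for $H^+$, because each new vertex lies in a single probe and the old vertices lie in no new probe.

Assume that $K$ and $K'$ work for $H$ and $H'$. Let $\rho=r^{N}$, where $N$ is the number of vertices of $K$, and let $c$ be a colouring of the incidences of $K(K')^\rho$. Fix a probe $S$ of $K$. Colour each probe $T$ of the copy of $(K')^\rho$ attached to $S$ with the function $u\mapsto c(S\cup T,u)$ on $S$. There are at most $\rho$ such functions. By Lemma~\ref{lem:easy}(1), there is a copy of $K'$ all of whose probes get the same function $c_S$. Inside it, choose a good copy of $H'$. Finally, choose a copy of $H$ in $K$ which is good for the colouring $(S,u)\mapsto c_S(u)$. Together these form a good copy of $HH'$.

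To conclude, apply this construction to the pattern that Lemma~\ref{lem:vert} associates with $H$. On a good copy of it, the colouring of the incidences comes from a colouring of the vertices, and the latter is constant on a copy of $H$.
\end{proof}

\begin{proposition}\label{pro:arcs}
For all $H\in\mathcal{B}$ and $r\ge1$, there is $K\in\mathcal{B}$ such that every colouring of the arcs of $K$ with $r$ colours is constant on some copy of $H$.
\end{proposition}

\begin{proof}
As in the previous proof, Lemma~\ref{lem:vert} shows that it is enough to obtain copies in which the colour of an arc depends only on its tail. We use induction on the construction of $H$. If $K$ and $K'$ work for $H$ and $H'$, then $KK'$ works for $HH'$, since a product has no arc between its factors.

Assume that $K$ works for $H$, and let $L$ be the pattern that Lemma~\ref{lem:inc} associates with $K$. Given a colouring of the arcs of $L^+$, give the incidence $(T,u)$ of $L$ the colour of the arc $v_T\to u$. This colouring is constant on a copy of $K$. Inside it, choose a copy of $H$ in which colours depend only on tails. Adding the vertices $v_T$ of its probes gives the required copy of $H^+$. So $L^+$ works for $H^+$.
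\end{proof}

\subsection{A forbidden configuration}

Let $F_0$ be the digraph on the ten vertices $s,a,b_1,b_2,v_1,v_2,\alpha_1,\alpha_2,\beta_1,\beta_2$ with the arcs
$$v_i\to a,\,b_i,\qquad\alpha_i\to s,\,a,\,b_i,\qquad\beta_i\to s,\,v_i\qquad(i=1,2).$$
Let $F$ be obtained by attaching to each vertex of $F_0$ two new leaves: one in-neighbour and one out-neighbour. The underlying graph of $F$ has no triangle.

\begin{lemma}\label{lem:F}
The digraph $F$ is an induced subdigraph of a member of $\mathcal{B}$.
\end{lemma}

\begin{proof}
The pattern $X=E^+$ has one vertex and two probes, one of them empty. The pattern $Y$ with vertices $a,b_1,b_2$, no arcs, and probes $\{a,b_1\},\{a,b_2\}$ has a copy in $X^3$: the first factor provides $a$, the second provides two probes, and the third provides $b_1$ and $b_2$. In $Y^+$ we find $v_1,v_2$. In $XY^+$ we find $s$ and the probes $\{s,a,b_i\}$ and $\{s,v_i\}$. So $F_0$ is an induced subdigraph of $(XY^+)^+$, and hence of a member of $\mathcal{B}$.

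For a pattern $H$, let $\widetilde{H}$ be obtained by attaching the two leaves to every vertex, the leaves lying in no probe. It remains to show that, for $H\in\mathcal{B}$, the pattern $\widetilde{H}$ has a copy in a member of $\mathcal{B}$. This follows by induction from
$$\widetilde{HK}=\widetilde{H}\widetilde{K}\qquad\text{and}\qquad\widetilde{H^+}\into((\widetilde{H}X)^+)^+.$$
To see the second relation, note that each probe $T$ of $\widetilde H$ gives two probes $T$ and $T\cup\{w_T\}$ of $\widetilde{H}X$. In the first operation $+$, keep the vertex created for $T\cup\{w_T\}$ and call it $v_T$. In the second, keep the vertex created for $\{v_T\}$. This vertex and $w_T$ are the two leaves at $v_T$. Finally, keep the probes $T$ and $\{v_T\}$.
\end{proof}

\begin{lemma}\label{lem:geo}
The underlying graph of $F$ has no representation in which the vectors $q-p$, for all arcs $p\to q$, have the same triple of signs.
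\end{lemma}

\begin{proof}
Suppose that there is one. Since vertices are incomparable, exactly two of the three signs are equal. Call the corresponding coordinates $x,y$, and the third one $z$. Write $p\prec q$ if $x(p)<x(q)$ and $y(p)<y(q)$; this implies $z(q)<z(p)$. Either all arcs go up for $\prec$, or all go down. In both cases, each vertex $p$ of $F_0$ has a leaf $p^*\succ p$. We make two observations.

\smallskip
(S) {\em Let $p$ be a vertex of $F_0$. If $q\succ p$ is adjacent to $p$ and $u\succ p$ is not, then $z(u)<z(q)$.}
\smallskip

Indeed, $u$ is adjacent to neither $p$ nor $p^*$. By (J), $u\notin[p,p^*]$, so $z(u)<z(p^*)$. If $z(q)<z(u)$, then $q\neq p^*$, and both $u$ and $p^*$ lie in $[p,q]$. Consecutive terms of the sequence $p,u,p^*,q$ are non-adjacent, so they lie in the same part of $[p,q]$. This contradicts (J).

\smallskip
(A) {\em In $F_0$, two out-neighbours of a vertex are incomparable for $\prec$, and so are two in-neighbours.}
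\smallskip

Suppose that $q\prec q'$ are two such neighbours of $p$. They are not adjacent, and they lie on the same side of $p$. If $q,q'\prec p$, then (S) at $q$ gives $z(q')<z(p)$, which contradicts $q'\prec p$. If $q,q'\succ p$, then (S) at $p$ gives $z(q^*)<z(q')$, while (S) at $q$ gives $z(q')<z(q^*)$. This proves (A).

\smallskip
By (A), the pairs $\{s,a\}$, $\{a,b_i\}$, $\{s,v_i\}$ and $\{v_i,\alpha_j\}$ are incomparable for $\prec$, for all $i,j$. Exchanging $x$ and $y$ if necessary, we assume that $x(s)<x(a)$ and $y(a)<y(s)$.

\smallskip
{\em Case 1: the arcs go up.} Then $v_i\prec a,b_i$ and $\alpha_i\prec s,a,b_i$. From $y(v_i)<y(a)<y(s)$ we get $x(s)<x(v_i)$. Thus $x(\alpha_j)<x(v_i)$, and so $y(v_i)<y(\alpha_j)$. Therefore
\begin{equation}\label{eq:up}
x(\alpha_j)<x(b_i)\quad\text{and}\quad y(v_i)<y(b_j)\qquad\text{for all }i,j.
\end{equation}
By symmetry we may assume that $z(b_2)<z(b_1)$. The vertices $\alpha_2$ and $v_2$ are adjacent to $b_2$ and not to $b_1$. By (S), we have neither $\alpha_2\prec b_1$ nor $v_2\prec b_1$. With \eqref{eq:up}, this gives $y(b_1)<y(\alpha_2)<y(a)$ and $x(b_1)<x(v_2)<x(a)$. So $b_1\prec a$, a contradiction.

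\smallskip
{\em Case 2: the arcs go down.} Then $a,b_i\prec v_i$ and $s,a,b_i\prec\alpha_i$. From $x(s)<x(a)<x(v_i)$ we get $y(v_i)<y(s)$. Thus $y(v_i)<y(\alpha_j)$, and so $x(\alpha_j)<x(v_i)$. Therefore
$$y(b_i)<y(\alpha_j)\quad\text{and}\quad x(b_j)<x(v_i)\qquad\text{for all }i,j.$$
Since $b_i$ and $a$ are incomparable, we have $x(b_i)<x(a)$ or $y(b_i)<y(a)$. In the first case $b_i\prec\alpha_1,\alpha_2$, and in the second $b_i\prec v_1,v_2$. So there are $u_1\in\{\alpha_1,v_1\}$ and $u_2\in\{\alpha_2,v_2\}$ with $b_2\prec u_1$ and $b_1\prec u_2$. The vertex $b_i$ is adjacent to $u_i$ and not to $u_{3-i}$. Hence (S) at $b_1$ gives $z(u_2)<z(u_1)$, while (S) at $b_2$ gives $z(u_1)<z(u_2)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:C}]
By Lemma~\ref{lem:F} and Proposition~\ref{pro:arcs}, there is $K\in\mathcal{B}$ such that every colouring of the arcs of $K$ with six colours is constant on an induced copy of $F$. Suppose that the underlying graph of $K$ has a representation. Colouring each arc $p\to q$ with the signs of $q-p$, we contradict Lemma~\ref{lem:geo}. This graph is an induced subgraph of some $B_\ell$, and $\mathcal{C}$ is hereditary. So no member of $\mathcal{C}$ has an induced subgraph isomorphic to $B_\ell$. Lemma~\ref{lem:asdim} and Theorem~\ref{the:abd} finish the proof.
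\end{proof}

\section{Applications}\label{sec:6}

\subsection{Games given by automata}

The formulae of Section~\ref{sec:3} have several alternations of quantifiers, and each may cost an exponential when they are translated into automata. The criteria in terms of conflicts avoid this cost for two questions.

\begin{corollary}
Fix $n$, $t$ and a Pisot numeration system $U$. Let a game over $n$ piles be given by a deterministic finite automaton recognizing the $U$-expansions of the pairs $(\bp,\bm)$ with $\bm\in G(\bp)$. One can decide in polynomial time whether $\iota(G)$ is finite. If $\min\{n,t\}\le2$, one can also decide in polynomial time whether $\iota(G)\le t$.
\end{corollary}

\begin{proof}
We may assume that the automaton ignores leading zeroes. The conflict relation is recognized by a non-deterministic automaton of quadratic size. It reads $(\bp,\bq)$, guesses the digits of $\bm$, and runs the given automaton on $(\bp,\bm)$ and on $(\bq,\bm)$. A fixed automaton checks that the expansions are valid and that $\bm\le\bp\wedge\bq$; in particular, $\bm$ needs no more digits than $\bp$.

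Whether a relation given by a non-deterministic synchronous automaton has an infinite clique can be decided in non-deterministic logarithmic space \cite[Theorem~2.2]{BGLZ}. That paper pads words on the right, so we replace the leading zero columns of each position by a padding symbol and reverse all words. Proposition~\ref{pro:finite} gives the first claim.

For the second claim, by Theorem~\ref{the:piles}, we only have to decide whether $t+1$ positions pairwise conflict. This is an emptiness test on a product of $\binom{t+1}{2}$ copies of the conflict automaton.
\end{proof}

\subsection{Existing games}

Theorem~\ref{the:dec} covers every game over a fixed number of piles whose rules are stated with linear inequalities and congruences with integer coefficients. In simple cases, a set of conflicting positions can be found by hand.

$\bullet$ In Greedy Nim, consider the positions in $\{1,2\}^n$ other than $(1,\ldots,1)$. Taking one token from pile $i$ is allowed exactly when this pile has size $2$. So these positions pairwise conflict. With Example~\ref{exa:greedy}, the index is exactly $2^n-1$.

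$\bullet$ In Fraenkel's game Mark, the moves from $x\ge1$ are $1$ and $\lceil x/2\rceil$. It is noted in \cite{DPR} that this game is not $t$-invariant for any $t$. By Proposition~\ref{pro:finite}, such a statement is always witnessed by infinitely many pairwise conflicting positions. Here one can take $4,6,8,\ldots$.

\end{document}
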